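# A SHORT PROOF OF CONVERGENCE FOR DISCRETIZED STOCHASTIC PROGRAMS WITH RECOURSE

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Lepp's theorem that the optimal values of a linear stochastic program with recourse are stable under convergent quadrature processes. The recourse is fixed and relatively complete, the decisions lie in bounded polyhedra, the data and policies are Riemann integrable, and the right-hand side is continuous on the support of the measure. A single inequality, applied in both directions, gives convergence and an error bound.

## 1. INTRODUCTION

This paper concerns the main result, Theorem 3.1, of Lepp [5]. We first recall its setting.

Let $(S,\Sigma,m)$ be a probability space, where $S\subset R^l$ is the support of $m$ and $\Sigma$ contains the Borel sets. Thus every nonempty relatively open subset of $S$ has positive measure. Let $\Sigma_0\subset\Sigma$ be the algebra of sets whose boundary in $S$ is $m$-null. A *step function* is a function constant on each cell of a finite partition of $S$ into sets from $\Sigma_0$. The space $B(S)$ of Riemann integrable functions consists of the uniform limits of step functions, with the sup-norm $\|\cdot\|$ (cf. [2, IV.5]). The problem is to minimize

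$$c^{\mathrm T}x+\int_S q^{\mathrm T}(s)\,y(s)\,m(\mathrm ds) \tag{1.1}$$

over $x\in R^r$ and $R^v$-valued $y(\cdot)\in B(S)$, subject to

$$x\in X=\{x\mid Dx\ge d\} \tag{1.2}$$

and, for $m$-almost all $s$,

$$y(s)\in Y=\{y\mid Gy\ge g\},\qquad Ax+Wy(s)\ge b(s). \tag{1.3}$$

Here $A$ and $W$ are constant matrices with $k$ rows. Throughout, $X$ and $Y$ are nonempty and bounded. (In several places in [5], $S$ is printed for $Y$.)

Lepp derives convergence of the discretized values from a compactness statement for the discrete solutions. The usual approach to such results works instead with the optimal value function of the second stage (see e.g. [7], [8], and [6] for a recent short argument by transport couplings). Applied here, it has three steps:

- prove continuity of that function, by Hoffman's bound [3] or the basis decomposition theorem [10];
- pass to the limit in the measure, with control over all $x$;
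- interchange minimization and integration.

The last step needs a separate construction, since a measurable selection need not belong to $B(S)$.

Our proof compares policies directly. In each cell of a finite partition we keep one decision whose cost is at most the average over the cell. We extend it to the whole cell by clipping its coordinates. The resulting policy is feasible everywhere, belongs to $B(S)$, and is almost as cheap under any measure that gives the cells nearly the same masses. No second-stage value function, duality, selection theorem or convergent subsequence of solutions is needed.

The ingredients have precedents. Clipping along a Fourier–Motzkin elimination is the "constraint layer" of Stoian et al. [9], used here with a parameter. Elimination is used to construct decision rules in [11], and continuous selections for polyhedra appear in [10]. Finite partitions are a classical device in this subject [4], as is holding $x$ fixed while changing the measure [6], [8]. Our contribution is their combination in Proposition 3.1.

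Section 2 describes the discretization and the clipping map. Section 3 proves the theorem.

## 2. DISCRETIZATION AND CLIPPING

For each $n$, take distinct nodes $s_{1n},\dots,s_{nn}\in S$ and weights $m_{in}>0$ with sum $1$. Let $m_n$ be the measure with mass $m_{in}$ at $s_{in}$. The quadrature process *converges* if

$$\int_S h\,\mathrm dm_n\to\int_S h\,\mathrm dm\quad\text{for every bounded continuous } h. \tag{2.1}$$

We use this through its standard consequence [1, Theorem 2.1]

$$m_n(C)\to m(C)\quad\text{for every } C\in\Sigma_0. \tag{2.2}$$

To check (2.2) for $C\ne\emptyset$, put $h(s)=\max\{0,1-p\operatorname{dist}(s,C)\}$ in (2.1) and let $p\to\infty$. This gives $\limsup m_n(C)\le m(\overline C)=m(C)$. The same bound for $S\setminus C$ completes the argument.

**Remark 2.1.** Equivalently, $B(S)$ consists of the bounded measurable functions that are continuous almost everywhere. A uniform limit of step functions is continuous outside countably many null boundaries. Conversely, for a scalar function $h$ of the stated kind, the set $\{h<t\}$ belongs to $\Sigma_0$ whenever $m\{h=t\}=0$. This excludes only countably many levels $t$, so the range of $h$ can be cut arbitrarily finely.

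**Lemma 2.1.** Let $F(u)\subset R^v$ be the set of solutions $y$ of a finite system of non-strict linear inequalities in $(u,y)\in R^k\times R^v$. There is a Lipschitz map $\rho:R^k\times R^v\to R^v$ such that

1) $\rho(u,y)\in F(u)$ whenever $F(u)\neq\emptyset$;
2) $\rho(u,y)=y$ whenever $y\in F(u)$.

*Proof.* We use induction on $v$, the case $v=0$ being trivial. Write $y=(w,t)$ with $t\in R$. The inequalities containing $t$ have the form $\alpha_i(u,w)\le t$ or $t\le\beta_j(u,w)$, with $\alpha_i,\beta_j$ affine. Put $\alpha=\max_i\alpha_i$ and $\beta=\min_j\beta_j$.

Replace these inequalities by all the inequalities $\alpha_i\le\beta_j$. The reduced system holds at $(u,w)$ exactly when some $t$ completes $(u,w)$ to a solution of the original one. In that case the possible $t$ form the interval $[\alpha(u,w),\beta(u,w)]$. Let $\rho'$ be the map for the reduced system, and set

$$w'=\rho'(u,w),\qquad t'=\max\{\alpha(u,w'),\min\{t,\beta(u,w')\}\},\qquad \rho(u,y)=(w',t'),$$

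omitting a bound if it is absent. Maxima, minima and compositions of finitely many Lipschitz maps are Lipschitz. If $F(u)\ne\emptyset$, then $(u,w')$ solves the reduced system and $t'$ lies in the corresponding interval. If $y\in F(u)$, then $w'=w$ and $t'=t$. □

## 3. CONVERGENCE OF THE OPTIMAL VALUES

We keep two assumptions of [5], with their original labels.

**A 2)** For each $x\in X$ and almost all $s\in S$, some $y\in Y$ satisfies $Ax+Wy\ge b(s)$.

**A 3)** $q(\cdot),b(\cdot)\in B(S)$.

The discrete problem is to minimize

$$c^{\mathrm T}x+\sum_{i=1}^n q^{\mathrm T}(s_{in})\,y_{in}\,m_{in} \tag{3.1n}$$

subject to

$$x\in X,\qquad y_{in}\in Y,\qquad Ax+Wy_{in}\ge b(s_{in}),\quad i=1,\dots,n. \tag{3.2n}$$

Let $f^*$ and $f_n^*$ be the infima in (1.1)–(1.3) and (3.1n)–(3.2n). We regard $(y_{in})$ as a function on the nodes, and call a pair $[x,y]$ *admissible for $m$* or *for $m_n$* according to the problem whose constraints it satisfies.

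Apply Lemma 2.1 to

$$F(u)=\{y\in Y\mid Wy\ge u\},$$

and let $\Lambda$ be a Lipschitz constant of $\rho$. Put

$$N=\max_{y\in Y}|y|,\qquad K=N+\Lambda\|q\|,\qquad M=N\|q\|.$$

Given $\varepsilon>0$, assumption A 3) provides a partition of $S$ into nonempty sets $C_1,\dots,C_J\in\Sigma_0$ such that

$$|q(s)-q(t)|\le\varepsilon,\qquad |b(s)-b(t)|\le\varepsilon\qquad\text{for } s,t\in C_j. \tag{3.3}$$

Indeed, it suffices to approximate $(q,b)$ within $\varepsilon/2$ by a step function. For this partition put

$$\delta_n=K\varepsilon+M\sum_{j=1}^J|m_n(C_j)-m(C_j)|.$$

**Proposition 3.1.** Let A 2) and A 3) hold and let $b$ be continuous. Let $(\mu,\nu)$ be either $(m,m_n)$ or $(m_n,m)$. For every pair $[x,y]$ admissible for $\mu$ there is $\hat y\in B(S)$ such that $\hat y(s)\in F(b(s)-Ax)$ for **all** $s\in S$ and

$$\int_S q^{\mathrm T}\hat y\,\mathrm d\nu\le\int_S q^{\mathrm T}y\,\mathrm d\mu+\delta_n. \tag{3.4}$$

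*Proof.* Write $u(s)=b(s)-Ax$. The set of $s$ with $F(u(s))\neq\emptyset$ is closed in $S$, because $Y$ is compact and $b$ is continuous. By A 2) it has full $m$-measure. Since $S$ is the support of $m$,

$$F(u(s))\ne\emptyset\quad\text{for all } s\in S. \tag{3.5}$$

For each $j$ choose $t_j\in C_j$ and $y_j\in F(u(t_j))$ with

$$\mu(C_j)\,q^{\mathrm T}(t_j)\,y_j\le\int_{C_j}q^{\mathrm T}y\,\mathrm d\mu. \tag{3.6}$$

If $\mu(C_j)=0$, any choice will do. Otherwise $q^{\mathrm T}y$ is at most its mean over $C_j$ on a subset of positive $\mu$-measure. That subset contains a point $t_j$ at which $y$ is feasible, and we take $y_j=y(t_j)$.

Define

$$\hat y(s)=\rho(u(s),y_j)\quad\text{for } s\in C_j.$$

This is a Lipschitz image of a uniform limit of step functions, so $\hat y\in B(S)$. By (3.5) and Lemma 2.1, $\hat y(s)\in F(u(s))$ everywhere. Also $y_j=\rho(u(t_j),y_j)$, so (3.3) gives $|\hat y(s)-y_j|\le\Lambda\varepsilon$ on $C_j$. Hence

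$$q^{\mathrm T}(s)\,\hat y(s)\le q^{\mathrm T}(s)\,y_j+\|q\|\Lambda\varepsilon\le q^{\mathrm T}(t_j)\,y_j+K\varepsilon\qquad(s\in C_j).$$

Integrating, and using $|q^{\mathrm T}(t_j)y_j|\le M$, we obtain

$$\int_S q^{\mathrm T}\hat y\,\mathrm d\nu\le\sum_j\nu(C_j)\,q^{\mathrm T}(t_j)\,y_j+K\varepsilon\le\sum_j\mu(C_j)\,q^{\mathrm T}(t_j)\,y_j+\delta_n.$$

Now (3.6) gives (3.4). □

**Theorem 3.1.** Suppose that

1) the quadrature process converges;
2) A 2) and A 3) hold;
3) $X$ and $Y$ are nonempty bounded polyhedra;
4) $b$ is continuous on the support $S$.

Then $f_n^*\to f^*$ as $n\to\infty$. Moreover, for every partition satisfying (3.3) and every $n$,

$$|f_n^*-f^*|\le K\varepsilon+M\sum_{j=1}^J|m_n(C_j)-m(C_j)|. \tag{3.7}$$

*Proof.* The discrete problem is feasible by (3.5), and then the original one is feasible by Proposition 3.1. Both objectives are bounded on the admissible pairs, so both infima are finite.

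The pair $[x,\hat y]$ of Proposition 3.1 is admissible for $\nu$ and has the same first-stage cost as $[x,y]$. Taking infima in the two directions gives $f_n^*\le f^*+\delta_n$ and $f^*\le f_n^*+\delta_n$, which is (3.7). By (2.2), $\limsup|f_n^*-f^*|\le K\varepsilon$. Since $K$ does not depend on $\varepsilon$, the theorem follows. □

This contains Theorem 3.1 of [5]. That theorem assumes in addition that $S$ is bounded, that $b$ is locally Lipschitz, and that spheres centred in $S$ are $m$-null (its condition A 1). If $X$ is empty, both infima are $+\infty$ and there is nothing to prove.

The proof is now complete. We also recover the corollary stated in [5].

**Corollary 3.1.** Under the assumptions of Theorem 3.1, let $[\bar x_n,(\bar y_{in})]$ solve the discrete problems. Suppose that along a subsequence they converge discretely, that is,

$$\bar x_n\to\bar x,\qquad \max_i|\bar y_{in}-\bar y(s_{in})|\to0$$

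for some $\bar x$ and some $\bar y\in B(S)$. Then $[\bar x,\bar y]$ solves (1.1)–(1.3).

*Proof.* Each $s\in S$ is a limit of nodes $s_{i(n)n}$, by (2.1) applied to continuous bumps at $s$. Passing to the limit in (3.2n) gives $\bar x\in X$, and gives (1.3) at each continuity point of $\bar y$. Thus $[\bar x,\bar y]$ is admissible. By (2.2) and uniform approximation, (2.1) holds for $h=q^{\mathrm T}\bar y\in B(S)$. The cost of $[\bar x,\bar y]$ is therefore $\lim f_n^*=f^*$. □

**Example.** A discretely convergent subsequence need not exist. Take $S=[0,1]$ with Lebesgue measure, $s_{in}=i/n$, $m_{in}=1/n$, $X=\{0\}$, $Y=[0,1]$, $A=W=1$ and $b=0$. Let $T\subset S$ be closed, nowhere dense and of positive measure. With $\tau(s)=\operatorname{dist}(s,T)$, put

$$q(s)=\tau(s)\sin\frac1{\tau(s)}\quad(s\notin T),\qquad q(s)=0\quad(s\in T).$$

The function $q$ is continuous, and all the assumptions of [5] hold. Theorem 3.1 gives

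$$f^*=\lim_{n\to\infty}\frac1n\sum_{i=1}^n\min\{q(i/n),0\}=\int_0^1\min\{q(s),0\}\,\mathrm ds.$$

An optimal policy would thus equal $1$ almost everywhere on $\{q<0\}$ and $0$ almost everywhere on $\{q>0\}$. Both open sets meet every neighbourhood of every point of $T$, because $\tau$ takes all small positive values there. Such a policy is discontinuous throughout $T$, so it does not belong to $B(S)$.

Hence the infimum is not attained, and by Corollary 3.1 no subsequence of discrete solutions converges discretely. The compactness assertion in Proposition 3.1 of [5] therefore fails as stated, although the theorem derived from it is true.

**Remark 3.1.** Nearly optimal policies are nevertheless obtained from the discrete solutions. Proposition 3.1, applied to a solution of (3.1n)–(3.2n), yields a policy in $B(S)$ that is feasible at every point of $S$. Together with $\bar x_n$, it has cost at most $f_n^*+\delta_n\le f^*+2\delta_n$.
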